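# Limits on combining causal models from different experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The MCI algorithm of Claassen and Heskes infers causal relations from the independence models of experiments that share a causal DAG but differ in their hidden context. It pools any number of models over $n$ variables into a table of $O(n^3)$ bits. We show that no summary of this kind supports complete inference. A method that summarizes $k$ models, receives one more, and must then find all entailed causal relations needs $\Theta(kn^2)$ bits in the worst case, for every $k$ up to $2^{\Omega(n^2)}$. Up to a constant factor, it may as well store the models. With a summary of size polynomial in $n$, a sound method can be forced to miss almost all entailed causal relations. We also show that the number of models jointly needed to establish a single relation is $2^{\Theta(n(h+\log n))}$ in the worst case, where $h$ variables are sometimes unobserved. For fully observed models of degree at most 18 it is $2^{\Theta(n)}$. The bounds assume exact independence information and no selection bias, and they hold regardless of computing time.

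## 1 Introduction

Experiments on one causal system can show different dependencies, because each has its own hidden external influences. Claassen and Heskes [1] turned these differences into a source of information. Their MCI algorithm extracts small facts from each independence model, pools them, and reasons from the pool without returning to the models. It is sound, and they left completeness for multiple models open. For a single model, complete orientation rules exist [2], and logical statements about a few variables at a time recover the same information [3]. It is natural to hope that a richer pool would do the same for many models.

This article shows that it cannot, and measures the gap in two ways. First, a summary that must remain complete when one more model arrives is, in the worst case, as large as the list of models, up to a constant factor. Second, one causal relation can rest on exponentially many models, none of which can be spared. The following table gives the worst cases.

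| Setting | Models needed for one relation |
|---|---|
| Relations derived by MCI | at most $n(n-1)$ |
| All variables observed, degree at most 18 | $2^{\Theta(n)}$ |
| All variables observed | $2^{\Theta(n\log n)}$ |
| At most $h$ variables ever unobserved | $2^{\Theta(n(h+\log n))}$ |

Changing contexts are essential. With a single context, as in the ION algorithm [4], there are at most $2^h$ different marginal models.

Later work on multiple data sets has used satisfiability solvers [5, 6], or has traded completeness for speed by reasoning about ancestral relations [7]. The closest negative result we know is by Wang and Zhou [8], who prove that completely orienting one partial ancestral graph under background knowledge is NP-hard. That result concerns running time, on an input of only $O(n^2)$ bits. Exponential lower bounds are also known for the number of independence *tests* needed to check or learn one model [9, 10, 11]. In our setting every experiment already supplies the outcomes of all its tests, and computation is free. We know of no earlier bounds of the present kind.

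Sections 2 and 3 fix the setting. Section 4 shows how an experiment can pose an allocation problem. Section 5 uses this to bound the size of summaries, and Section 6 to bound the number of experiments. All proofs are in the appendix.

## 2 Graphical model preliminaries

A *mixed graph* $G$ has directed and bidirected edges and no directed cycle. A pair of nodes may carry an edge of each kind. An edge $X\leftrightarrow Y$ stands for a hidden root with children $X$ and $Y$. We write $X\Rightarrow Y$ if there is a directed path from $X$ to $Y$, and $X\not\Rightarrow Y$ otherwise. The symbol $\perp$ denotes $m$-separation. The *model* $[G]$ is the set of all $m$-separations in $G$. It can be stored in $O(n^2)$ bits as a complete partial ancestral graph (CPAG) [2]. The *degree* of a model is the maximum degree of its CPAG.

The *latent projection* onto a subset of nodes has $X\to Y$ if there is a directed path from $X$ to $Y$ whose interior lies outside the subset. It has $X\leftrightarrow Y$ if there is a collider-free path, into both $X$ and $Y$, whose interior lies outside the subset. Projection preserves causal relations and $m$-separations among the retained nodes [12].

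A node set $\mathbf A$ is *ancestral* if it is closed under taking parents. Its *districts* are the components of the bidirected edges within $\mathbf A$. For $v\in\mathbf A$ with district $\Delta$, put $\mathrm{fam}_{\mathbf A}(v)=\Delta\cup\mathrm{pa}(\Delta)$. The *augmented graph* on $\mathbf A$ is the undirected graph formed by making each of these sets a clique. An *inducing path* is a path on which every interior node is a collider and an ancestor of an endpoint. A single edge is an inducing path.

We use four known facts.

**(F1)** [13] $\mathbf X\perp\mathbf Y\mid\mathbf Z$ iff $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in the augmented graph on the smallest ancestral set containing $\mathbf X\cup\mathbf Y\cup\mathbf Z$. In particular, let $u,v$ be distinct nodes of an ancestral set $\mathbf A$ in which $v$ has no child. Then $u\not\perp v\mid\mathbf A\setminus\{u,v\}$ iff $u\in\mathrm{fam}_{\mathbf A}(v)$.

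**(F2)** [14] Two nodes can be separated iff no inducing path joins them. Mixed graphs with the same causal relations and the same inseparable pairs have the same maximal ancestral graph, and hence the same model.

**(F3)** [15] DAGs with the same skeleton and v-structures have the same model.

**(F4)** [1, Theorem 1] Every node in a minimal set separating $X$ and $Y$ is a cause of $X$ or of $Y$. If $X\perp Y\mid\mathbf Z$ and $X\not\perp Y\mid\mathbf Z\cup\{W\}$, then $W\not\Rightarrow X$ and $W\not\Rightarrow Y$.

## 3 Modeling the inference task

We adopt the setting of [1]. The causal system is a fixed DAG. An experiment adds a *context* of hidden root nodes with edges into the system, and reveals the exact model over its observed variables. Faithfulness holds, and there are no selection effects or blocking interventions. All observed variables belong to a set $\mathbf V$ of size $n$.

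**Definition 1.** A DAG $D$ on $\mathbf V$ *fits* a model $\mathcal P$ if, after adding some bidirected edges to $D$, the model over the variables of $\mathcal P$ equals $\mathcal P$. A family of models is *consistent* if one DAG fits all its members. A consistent family *entails* $X\Rightarrow Y$, or $X\not\Rightarrow Y$, if that statement holds in every such DAG.

Restricting attention to DAGs on $\mathbf V$ loses nothing. If the system has further hidden nodes, project each experiment onto $\mathbf V$. Context nodes are roots, so all these projections have the same directed part. That part fits the family and has the same causal relations on $\mathbf V$ as the system.

**Definition 2.** A *$b$-bit method* consists of two arbitrary functions. The first maps a family of models to a summary of $b$ bits. The second maps a summary and one further model to a list of causal relations. On consistent inputs, a *sound* method lists only relations entailed by the family together with the further model. A *complete* method lists all of them.

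MCI is a sound $O(n^3)$-bit method. Its first stage adds each model to tables indexed by pairs and triples of variables, and its second stage reads only those tables.

## 4 Contexts as allocations

Consider the system $Q\to W$, $W\to Y$, $W\to Y'$. Suppose an experiment finds $Q$ inseparable from both $Y$ and $Y'$, while $Y\perp Y'\mid\{Q,W\}$. The context $W\leftrightarrow Y$, $Q\leftrightarrow Y'$ explains this. Confounding both $Y$ and $Y'$ with $W$ would also explain the two dependencies, but would destroy the independence. So $Q$ and $W$ behave like resources for which $Y$ and $Y'$ compete.

The following systems exploit this competition. The underlying restrictions on which edges can be confounded are familiar from Zhang's analysis of visible edges [16].

**Definition 3.** A *layout* divides the variables into *resources* $\mathbf R$, *hubs*, one *tag* $T_H$ for each hub $H$, and *sinks*. The non-sinks form the *core* $\mathbf C$. Each hub has a nonempty *scope* $\mathbf R_H\subseteq\mathbf R$. Each sink $Y$ has one hub $H(Y)$, whose scope is also written $\mathbf R_Y$.

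A *layered system* $D$ on this layout consists of a DAG on $\mathbf R$ in which every scope is ancestral, together with the edges

- $T_H\to H$, and $r\to H$ for all $r\in\mathbf R_H$;
- $H(Y)\to Y$, and $r\to Y$ for all $r\in\mathbf R_Y\setminus\mu(Y)$.

Here $\mu(Y)\subseteq\mathbf R_Y$ is a specified set of resources that $Y$ *misses*. The system $\overline D$ is obtained by making every $\mu(Y)$ empty.

Let $\Gamma$ be an undirected graph on the sinks, whose edges we call *conflicts*. Write $D_\Gamma$ for $D$ with a bidirected edge between every two sinks that are *not* in conflict. We call $[\overline D_\Gamma]$ a *test model*.

The model $[D_\Gamma]$ is unchanged if the DAG on $\mathbf R$ is replaced by one with the same skeleton and v-structures. To see this, replace the bidirected edges by hidden roots and apply (F3).

**Definition 4.** An *allocation* for $(D,\Gamma)$ gives each sink $Y$ a set $\beta(Y)\subseteq\mathbf R_Y$ such that

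- every $r\in\mu(Y)$ lies in $\beta(Y)$ or has a child in $\beta(Y)$;
- sinks in conflict hold disjoint sets.

**Lemma 1.** Let $D$ and $D^0$ be layered systems on the same layout.

(a) If $(D,\Gamma)$ has an allocation, then $D$ fits $[\overline D_\Gamma]$.

(b) If a subgraph of $D$ fits $[\overline{D^0}_\Gamma]$, then $(D,\Gamma)$ has an allocation.

Throughout, a subgraph retains all nodes. Entailment quantifies over all DAGs, so we must also control the DAGs that are not layered.

**Lemma 2.** Let $D$ be layered, and let $D'$ be any DAG that fits $[D_\Gamma]$.

(a) Nodes adjacent in $D'$ are adjacent in $D_\Gamma$.

(b) $D'$ reverses no edge of $D$ that points into a hub or a sink, or that belongs to a v-structure within $\mathbf R$.

(c) If $D$ contains $u\to v\to w$ with $u,w$ nonadjacent, then $v\Rightarrow u$ or $v\Rightarrow w$ in $D'$.

Taking $\Gamma$ complete covers the model $[D]$ of the experiment without context.

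## 5 Summaries of multiple models

**Theorem 1.** Let $m\ge1$, $n\ge8m+3$ and $1\le k\le2^{m^2/2}$. There is a distribution on consistent inputs, each comprising $k$ models and one further model on the same $n$ variables, with the following properties.

(a) Every input entails a fixed set of $\binom{n-8m-1}{2}$ causal relations.

(b) With probability at least
$$1-\frac{2(b+2)}{km^2},$$
any given sound $b$-bit method reports none of these, and reports at most $(8m+1)n$ causal relations in total.

**Corollary 1.** The following hold for large $n$, even when all variables are observed.

(a) For $1\le k\le 2^{\lfloor(n-3)/8\rfloor^2/2}$, the smallest summary size of a sound and complete method for $k$ models is $\Theta(kn^2)$ bits. With no limit on $k$, it is $2^{\Theta(n^2)}$ bits.

(b) Suppose a sound method has summary size bounded by a polynomial in $n$, whatever the number of models. Then some input of polynomially many models entails $(1-o(1))n^2/2$ causal relations, of which the method finds $O(n\sqrt{\log n})$.

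Part (a) also rules out some very large summaries. Suppose we record, for *every* conditional independence statement, whether it ever held, ever failed, and ever held minimally. This takes $2^{O(n)}$ bits, so it is insufficient. A complete method must retain information about which statements occurred together.

The construction stores a binary matrix in the system and lets each experiment exclude one value of that matrix. Fix $m,p,\ell\ge1$ and $x\in\{0,1\}^{m\times p}$. There is one hub, whose scope consists of all the resources
$$O,\qquad X_1,\dots,X_m,\qquad E_1,\dots,E_{2p-2},\qquad W_0,\dots,W_\ell .$$
Each $X_i$ and each $E_s$ has parents $O$ and $W_0$. The system $D_x^+$ contains the path $W_0\to W_1\to\dots\to W_\ell$, and $D_x^-$ contains its reverse. For $1\le i\le m$, $1\le j\le p$ and $c\in\{0,1\}$, the sinks are as follows.

| Sink | Resources missed |
|---|---|
| $Y_j^c$ | all $X_i$ with $x_{ij}\ne c$ |
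| $Z_j^c$ | $W_0$ |
| $F_i$ | $X_i$ |

This uses $n=2m+6p+\ell+2$ variables. For $z\in\{0,1\}^{m\times p}$, the conflicts of $\Gamma_z$ are

- all pairs of $Z$-sinks;
- the pairs $\{Z_j^c,Y_j^c\}$;
- the pairs $\{Z_j^c,F_i\}$ with $z_{ij}=c$.

Let $\mathcal P_z$ be the corresponding test model. It depends on neither $x$ nor the direction of the path. Also put $\mathcal B_x=[D_x^+]=[D_x^-]$.

**Lemma 3.**

(a) $D_x^+$ fits every $\mathcal P_z$, and $D_x^-$ fits every $\mathcal P_z$ with $z\ne x$.

(b) Reorient the path edges of $D_x^+$ in any way that includes $W_1\to W_0$. No subgraph of the result fits $\mathcal P_x$.

(c) $\{\mathcal B_x,\mathcal P_x\}$ entails $W_s\Rightarrow W_t$ for all $s<t$.

So when $\mathcal B_x$ arrives, the path can be oriented exactly if $\mathcal P_x$ was among the earlier test models. The summary must be written before $x$ is known.

## 6 The number of experiments behind one relation

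Every conclusion of MCI rests on at most $n(n-1)$ models. The algorithm establishes at most one fact for each ordered pair, and each fact follows from one model and earlier facts. Entailment in general can need far more.

**Definition 5.** Let a consistent family entail $X\Rightarrow Y$. A member is *indispensable* if some DAG containing $Y\to X$ fits all the other members.

Every subfamily that entails $X\Rightarrow Y$, or even just $Y\not\Rightarrow X$, must contain all indispensable members.

**Theorem 2.** For $n\ge18$ there are consistent families on $n$ variables that entail a causal relation and have at least $N$ indispensable members, in each of the following cases.

(a) All variables are observed, all models have degree at most 18, and $N=2^{\lfloor(n+1)/9\rfloor-1}$.

(b) All variables are observed, and $N=\tfrac12\lfloor(n-3)/4\rfloor!$.

(c) For any given $1\le h\le n/4$, only $h$ variables are ever unobserved, each model omits at most one, and $N=2^{h\lfloor(n-6)/12\rfloor}$.

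For the upper bounds we show that an edge between observed variables can be copied from one explanation of a model into another. This is related to the edge changes of Zhang and Spirtes for equivalent ancestral graphs [17].

**Lemma 4.** Let $D$ and $D'$ fit $\mathcal P$. Suppose $D'$ contains $u\to v$, both nodes are observed in $\mathcal P$, and $v\not\Rightarrow u$ in $D$. Then $D$ still fits $\mathcal P$ after $u\to v$ is added.

**Theorem 3.** Consider a consistent family on $n$ variables, at most $h$ of which are ever unobserved. Every causal or non-causal relation it entails is entailed by a subfamily of at most
$$n(n-1)+n!\,2^{hn}$$
models. If $h=0$ and some member has degree at most $d$, then $1+3^{dn/2}$ models suffice.

Theorems 2 and 3 give the last three rows of the table in Section 1. For the last row, take the larger of the bounds in Theorem 2(b) and 2(c), using $\min(h,\lfloor n/4\rfloor)$ in the latter.

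These results also apply when all models are kept and may be consulted repeatedly.

**Corollary 2.** Two laboratories hold families whose union is consistent, and must decide whether the union entails $X\Rightarrow Y$. In each setting of Theorem 2 they must exchange $\Omega(N)$ bits in the worst case, even with unlimited interaction, randomization and error probability $1/3$. If at most $h$ variables are ever unobserved, then $O(n^2)+n!\,2^{hn}$ bits suffice.

## 7 Conclusion

MCI obtains its small representation by discarding the models once a few facts have been extracted. We have shown that this necessarily costs completeness, whichever facts are extracted and however they are processed. We have determined the required summary size up to a constant factor for an exponential range of $k$, and the number of models behind one relation up to a constant in the exponent.

These are worst-case results, and they are compatible with the good performance on random systems reported in [1]. They concern methods whose inputs are independence models, and they use the assumption that the edges of the system are the same in all experiments. The exact exponents remain open, as does the summary size needed for randomly drawn contexts.

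## Appendix - proofs

We first compute the effect of the contexts used in all the constructions.

**Lemma A.** Let $G$ be a DAG whose nodes are divided into a core and a set of childless sinks, and let $\Gamma$ be a conflict graph on the sinks. For each sink $Y$, let $\beta(Y)$ be a set of core ancestors of $Y$, with disjoint sets for sinks in conflict. Form $G^\beta$ by adding $v\to Y$ for all $v\in\beta(Y)\cup\mathrm{pa}(\beta(Y))$. Then $G_\Gamma$, with the additional edges $v\leftrightarrow Y$ for $v\in\beta(Y)$, has model $[(G^\beta)_\Gamma]$. Moreover, nonadjacent nodes of $G_\Gamma$ are separable in $G_\Gamma$.

*Proof.* Consider an inducing path in $G_\Gamma$ with the additional edges. No sink is interior, since sinks are childless. The core contains no bidirected edge, so there is at most one interior node $v$. If there is one, the endpoints cannot both be in the core, for then $v$ would be a child of both and an ancestor of one.

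The inducing paths are therefore the single edges, the paths $u\to v\leftrightarrow Y$ with $v\in\beta(Y)$, and the paths $Y\leftrightarrow v\leftrightarrow Y'$ with $v\in\beta(Y)\cap\beta(Y')$. In the last case $Y,Y'$ are not in conflict, so they are already adjacent.

Taking all $\beta(Y)$ empty proves the final assertion, which also applies to $(G^\beta)_\Gamma$. The list then shows that the two graphs being compared have the same inseparable pairs. They have the same causal relations, since each added directed edge starts at an ancestor of its head. Apply (F2). ∎

### Lemma 1

(a) Apply Lemma A to $D$. Scopes are ancestral, so
$$\mu(Y)\subseteq\beta(Y)\cup\mathrm{pa}(\beta(Y))\subseteq\mathbf R_Y.$$
All of $\mathbf R_Y$ are ancestors of $Y$ through its hub. Hence the lemma applies, and $D^\beta=\overline D$.

(b) By (F1), the test model satisfies:

1. $T_H\not\perp H\mid\mathbf C\setminus\{T_H,H\}$ for every hub $H$;
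2. for $v\in\mathbf C$ and a sink $Y$, we have $v\not\perp Y\mid\mathbf C\setminus\{v\}$ iff $v\in\mathbf R_Y\cup\{H(Y)\}$;
3. $Y\perp Y'\mid\mathbf C$ for sinks in conflict.

Let $G$ be a subgraph of $D$, with bidirected edges added, that has this model. In $G$, the core together with any set of sinks is ancestral. Sinks are childless, and hubs have no child in the core.

Let $\Delta_Y$ be the district of $Y$ within $\mathbf C\cup\{Y\}$, and put $\beta(Y)=\Delta_Y\setminus\{Y\}$. Property 2 and (F1) give
$$\Delta_Y\cup\mathrm{pa}_G(\Delta_Y)=\mathbf R_Y\cup\{H(Y),Y\}.\tag{$*$}$$
Write $H=H(Y)$. Property 1 gives $T_H\in\mathrm{fam}_{\mathbf C}(H)$. If $H$ belonged to $\Delta_Y$, then $T_H$ would lie in the left side of $(*)$, which it does not. Hence $\beta(Y)\subseteq\mathbf R_Y$.

Each $r\in\mu(Y)$ lies in the left side of $(*)$ and is not a parent of $Y$. So it lies in $\beta(Y)$ or has a child there. Finally, if $\beta(Y)$ meets $\beta(Y')$, then $Y$ and $Y'$ share a district within $\mathbf C\cup\{Y,Y'\}$. By property 3 and (F1) they are not in conflict. ∎

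### Lemma 2

(a) Nonadjacent nodes of $D_\Gamma$ are separable by Lemma A. An edge of $D'$ makes its endpoints inseparable in every context.

(c) The node $u$ is in the core, so $u,w$ are nonadjacent in $D_\Gamma$ and hence separable. Every separating set contains $v$. Apply (F4) to a minimal one.

(b) Let $u\to v\leftarrow w$ be a v-structure in the core. The ancestors of $\{u,w\}$, other than $u,w$ themselves, separate them and do not include $v$. Adding $v$ connects them. By (F4), $v\not\Rightarrow u$ and $v\not\Rightarrow w$ in $D'$.

This covers the v-structures within $\mathbf R$ and all those of the form $T_H\to H\leftarrow r$. Now apply (c) to $T_H\to H\to Y$. Since $H\not\Rightarrow T_H$, we get $H\Rightarrow Y$ in $D'$. Thus $Y\not\Rightarrow H$. Also $Y\not\Rightarrow r$ for $r\in\mathbf R_H$, since $H\not\Rightarrow r$. ∎

### Lemma 3

(a) Give each $Y_j^c$ and each $F_i$ exactly the resources it misses. In $D_x^+$, give the $2p$ sinks $Z_j^c$ one each of $W_0,W_1,E_1,\dots,E_{2p-2}$.

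In $D_x^-$ with $z\ne x$, choose $i,j$ with $x_{ij}\ne z_{ij}$ and put $c=x_{ij}$. Give $X_i$ to $Z_j^c$. This is allowed, because $Y_j^c$ does not hold $X_i$ and $F_i$ is not in conflict with $Z_j^c$. Give the remaining $Z$-sinks one each of $W_0,E_1,\dots,E_{2p-2}$. In both cases Lemma 1(a) applies.

(b) By Lemma 1(b), it suffices to exclude an allocation for $\Gamma_x$. No resource is a child of $X_i$, so every sink that misses $X_i$ must hold it. Hence $Z_j^c$ cannot hold $X_i$: it is in conflict with the holder $F_i$ if $x_{ij}=c$, and with the holder $Y_j^c$ otherwise.

Since $W_1$ is not a child of $W_0$, each $Z$-sink must hold one of $W_0,E_1,\dots,E_{2p-2}$. There are $2p$ such sinks, pairwise in conflict, and only $2p-1$ such resources.

(c) Both models are fitted by $D_x^+$. Let $D'$ be any DAG that fits both. Every resource edge off the path lies in a v-structure with parents $O,W_0$. By Lemma 2, $D'$ is a subgraph of $D_x^+$ up to the orientation of the path edges. By (b), it contains $W_0\to W_1$.

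If $W_{t-1}\Rightarrow W_t$ in $D'$ and $t<\ell$, then Lemma 2(c) and acyclicity give $W_t\Rightarrow W_{t+1}$. Induction and transitivity finish the proof. ∎

### Theorem 1 / Corollary 1

Take $p=m$ and $\ell=n-8m-2$, so that $8m+1$ variables lie off the path. Choose a uniformly random set $S$ of $k$ matrices in $\{0,1\}^{m\times m}$, and then a uniformly random $x\in S$. The input is $\{\mathcal P_z:z\in S\}$, followed by $\mathcal B_x$. It is fitted by $D_x^+$, and Lemma 3(c) proves part (a).

Fix a sound method, and let $s(S)$ be its summary. For any summary $s$, let $L(s)$ be the set of matrices $y$ for which the method, given $s$ and $\mathcal B_y$, reports a causal relation between two path nodes.

If $y\notin S$, then both $D_y^+$ and $D_y^-$ fit $\{\mathcal P_z:z\in S\}\cup\{\mathcal B_y\}$, so no such relation is entailed. Soundness therefore gives $L(s(S))\subseteq S$.

The probability that $S$ contains $t$ specified matrices is at most $(k/2^{m^2})^t\le2^{-tm^2/2}$. For each summary $s$ with $|L(s)|\ge t$, specify $t$ elements of $L(s)$. A union bound gives
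$$\Pr\big[|L(s(S))|\ge t\big]\le2^{\,b-tm^2/2}.$$
Summing over $t\ge1$,
$$\mathbb E\,|L(s(S))|\le\int_0^\infty\min\{1,2^{\,b-tm^2/2}\}\,dt=\frac{2(b+1/\ln2)}{m^2}\le\frac{2(b+2)}{m^2}.$$
The probability that $x\in L(s(S))$ is this expectation divided by $k$. Outside that event, each reported relation involves a variable off the path. There are at most $(8m+1)n$ such pairs, and a sound method reports at most one direction for each. This proves part (b).

For Corollary 1(a), take $m=\lfloor(n-3)/8\rfloor$. A complete method always reports the path relations, so $b\ge km^2/2-2$. Storing the CPAGs takes $O(kn^2)$ bits. For unlimited $k$, the choice $k=\lfloor2^{m^2/2}\rfloor$ gives the lower bound. For the upper bound, store one bit for each of the $2^{O(n^2)}$ DAGs, recording whether it fits the family.

For Corollary 1(b), let $b\le n^a$ with $a$ a positive integer. Apply the theorem with $k=n^{a+1}$ and $m=\lceil\sqrt{2\log_2k}\,\rceil$. ∎

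### Theorem 2

In (a) and (b), any unused variables are added as isolated resources outside all scopes.

**(a)** Put $m=\lfloor(n+1)/9\rfloor$. The resources are $X_j^0,X_j^1$ for $1\le j\le m$, and $E_1,\dots,E_{m-1}$. For $x\in\{0,1\}^m$, the system $D_x$ has the edges $X_j^{1-x_j}\to X_j^{x_j}$. The parents of $E_j$ are $X_j^0,X_j^1,X_{j+1}^0,X_{j+1}^1$.

Block $j$ has its own hub. Its scope consists of $E_{j-1},E_j$ and the $X$-nodes with index $j-1$, $j$ or $j+1$, where these exist. The hub has four sinks. Two miss only $X_j^0$, and two miss only $X_j^1$. This uses $9m-1$ variables.

For $z\in\{0,1\}^m$, call the sinks that miss some $X_j^{z_j}$ *active*. In $\Gamma_z$, two sinks are in conflict if they belong to different blocks or are both active. The test model $\mathcal P_z$ and the model $\mathcal B=[D_x]$ do not depend on $x$.

By Lemma A, the degrees of these models can be read from their defining graphs. An $X$-node has at most $1+2+3+12=18$ neighbours, counting its partner, $E$-nodes, hubs and sinks. An $E$-node has at most 14, a hub 13, a sink 12 and a tag one.

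We claim that $(D_x,\Gamma_z)$ has an allocation iff $x\ne z$. If $x=z$, the $2m$ active sinks are pairwise in conflict. Each must hold one of the $2m-1$ resources of the form $X_j^{z_j}$ or $E_j$, which is impossible.

If $x_j\ne z_j$, give every inactive sink the resource it misses. Give the two active sinks of block $i$ one each of

- $X_i^{z_i}$ and $E_i$, if $i<j$;
- $X_j^0$ and $X_j^1$, if $i=j$;
- $X_i^{z_i}$ and $E_{i-1}$, if $i>j$.

The middle choice works because $X_j^{z_j}\to X_j^{1-z_j}$. This proves the claim.

Take the family $\{\mathcal B\}\cup\{\mathcal P_z:z_1=0\}$. Any $D_x$ with $x_1=1$ fits it. Every edge into an $E$-node lies in a v-structure, so by Lemma 2 any DAG that fits $\mathcal B$ is a subgraph of some $D_x$. If it lacks $X_1^0\to X_1^1$, we may take $x_1=0$, and then it does not fit $\mathcal P_x$ by Lemma 1(b).

Thus the family entails $X_1^0\Rightarrow X_1^1$. Each of its $2^{m-1}$ test models $\mathcal P_z$ is indispensable, as witnessed by $D_z$.

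**(b)** Put $m=\lfloor(n-3)/4\rfloor$. There is one hub, whose scope consists of $O,X_1,\dots,X_m,E_1,\dots,E_{m-1}$. For a total order $\pi$ on $\{1,\dots,m\}$, the system $D_\pi$ has $X_i\to X_j$ whenever $i<_\pi j$. Each $E_s$ is a child of $O$ and of every $X_i$.

For each $i$ there are two sinks $Y_i,Z_i$ that miss only $X_i$. One further sink $F$ misses exactly the $E$-nodes. This uses $4m+3$ variables.

For an order $\sigma$, the conflicts of $\Gamma_\sigma$ are all pairs of $Y$-sinks, all pairs of $Z$-sinks, all pairs $\{F,Y_i\}$, and the pairs $\{Z_i,Y_j\}$ with $i\le_\sigma j$. The test model $\mathcal P_\sigma$ and the model $\mathcal B=[D_\pi]$ do not depend on $\pi$.

We claim that $(D_\pi,\Gamma_\sigma)$ has an allocation iff $\pi\ne\sigma$. In any allocation $F$ holds all $E$-nodes. So $Y_i$ holds some $X_{f(i)}$ with $i\le_\pi f(i)$, and $f$ is injective. Working backwards through $\pi$ shows that $f$ is the identity.

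Some $Z_i$ holds no $E$-node, since there are $m$ such sinks and $m-1$ such nodes. It must hold an $X_j$ with $i\le_\pi j$. It shares $X_j$ with $Y_j$, so $j<_\sigma i$. Hence $\pi\ne\sigma$.

Conversely, if $\pi\ne\sigma$, choose $i<_\pi j$ with $j<_\sigma i$. Give $F$ and the $Y$-sinks what they miss, give $X_j$ to $Z_i$, and give distinct $E$-nodes to the other $Z$-sinks. This proves the claim.

Take the family $\{\mathcal B\}\cup\{\mathcal P_\sigma:2<_\sigma1\}$. Any $D_\pi$ with $1<_\pi2$ fits it. Suppose $D'$ fits $\mathcal B$ and has $X_1\not\Rightarrow X_2$. Then it has a topological order with $X_2$ before $X_1$. Let $\sigma$ be the induced order on the $X$-nodes.

Every edge into an $E$-node lies in a v-structure $X_i\to E_s\leftarrow O$. By Lemma 2, $D'$ is a subgraph of $D_\sigma$, so by Lemma 1(b) it does not fit $\mathcal P_\sigma$. The family therefore entails $X_1\Rightarrow X_2$. Each of its $m!/2$ test models $\mathcal P_\sigma$ is indispensable, as witnessed by $D_\sigma$.

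**(c)** Use the construction of Section 5 with $m=h$, $p=\lfloor(n-6)/12\rfloor$ and $\ell=n-2m-6p-2\ge1$. We construct $m+1$ further models that are fitted by every $D_x^\pm$.

*A model that fixes the orientations.* Let $D^*$ be $D_x^+$ with every $\mu(Y_j^c)$ made empty. Let $\Gamma^*$ contain all pairs of sinks except the pairs $\{Y_j^c,Y_{j'}^{c'}\}$ with $j\ne j'$. Put $\mathcal B^*=[D^*_{\Gamma^*}]$.

Apply Lemma A to $D_x^\pm$, with $\beta(Y_j^c)=\mu(Y_j^c)$ and all other sets empty. The sets for $Y_j^0$ and $Y_j^1$ are disjoint, and their parents $O,W_0$ are already parents of these sinks. The resulting DAG is $D^*$, possibly with the whole path reversed. Hence every $D_x^\pm$ fits $\mathcal B^*$.

In $\mathcal B^*$ we have $Y_j^0\perp Y_j^1\mid\mathbf C$, and conditioning also on $Y_{j'}^c$ with $j'\ne j$ destroys this independence. By (F4) and Lemma 2(a), a DAG that fits $\mathcal B^*$ has no edge between sinks. By Lemma 2 it is then a subgraph of $D^*$, up to the orientation of the path edges.

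*Models that omit one variable.* Fix $i$ and project $D_x^\pm$ onto $\mathbf V\setminus\{X_i\}$. Let $G$ be the directed part of the projection, and put $\mathbf C_i=\mathbf C\setminus\{X_i\}$. The bidirected edges of the projection join all pairs of children of $X_i$. These children are the hub $H$ and a set $\mathbf S_i$ of sinks, which contains exactly one of $Y_j^0,Y_j^1$ for each $j$.

Let $\Gamma^\circ$ have only the conflicts $\{Y_j^0,Y_j^1\}$. Add a context that joins all non-conflicting sinks, and that joins every sink outside $\mathbf S_i$ to every node of $\mathbf C_i\setminus\{H\}$. The result is the graph of Lemma A for $G$ and $\Gamma^\circ$, with
$$\beta(Y)=\begin{cases}\{H\},&Y\in\mathbf S_i,\\ \mathbf C_i\setminus\{H\},&Y\notin\mathbf S_i.\end{cases}$$
Conflicting sinks hold disjoint sets, and every core node is an ancestor of every sink.

In $G^\beta$, every sink has parent set exactly $\mathbf C_i$. So $\mathcal M_i=[(G^\beta)_{\Gamma^\circ}]$ does not depend on $x$. By (F3) it does not depend on the direction of the path either. Thus every $D_x^\pm$ fits $\mathcal M_i$.

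In $\mathcal M_i$ we have $Y_j^0\perp Y_j^1\mid\mathbf C_i$. Therefore no DAG that fits it has $X_i$ as a parent of both $Y_j^0$ and $Y_j^1$.

*The family.* Take $\mathcal B^*,\mathcal M_1,\dots,\mathcal M_m$ and all $2^{mp}$ models $\mathcal P_z$. Every $D_x^+$ fits this family. Let $D'$ be any DAG that fits it. For each $i,j$, choose $x_{ij}$ so that $X_i\to Y_j^{1-x_{ij}}$ is absent from $D'$. Then $D'$ is a subgraph of $D_x^+$ up to the orientation of the path edges. Since it fits $\mathcal P_x$, it contains $W_0\to W_1$ by Lemma 3(b).

So the family entails $W_0\Rightarrow W_1$. Each $\mathcal P_z$ is indispensable, as witnessed by $D_z^-$. ∎

### Lemma 4

Add contexts that produce $\mathcal P$ to $D$ and to $D'$, and project onto the observed variables. This gives mixed graphs $G,G'$ with model $\mathcal P$. The edge $u\to v$ is in $G'$, and $v\not\Rightarrow u$ in $G$. Both endpoints are observed, so adding $u\to v$ to $D$ changes the projection only by adding that edge. Call the result $G^+$.

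Every separation in $G^+$ holds in its subgraph $G$. For the converse, let $\mathbf X\perp\mathbf Y\mid\mathbf Z$ in $G$. Let $\mathbf A$ be the smallest $G$-ancestral set containing the three sets. Enlarge $\mathbf X$ to all nodes connected to it in the augmented graph on $\mathbf A$ with $\mathbf Z$ removed. Enlarge $\mathbf Y$ to the remainder of $\mathbf A\setminus\mathbf Z$. By (F1), the enlarged statement holds in $G$, and hence in $G'$.

Repeat this step alternately in $G'$ and $G$ until the sets stop growing. We obtain a statement $\mathbf X'\perp\mathbf Y'\mid\mathbf Z$ of $\mathcal P$, with $\mathbf X\subseteq\mathbf X'$ and $\mathbf Y\subseteq\mathbf Y'$, whose union $\mathbf A'$ is ancestral in both graphs. The set $\mathbf A'$ is then ancestral in $G^+$ too.

It remains to show that $G$ and $G^+$ have the same augmented graph on $\mathbf A'$. This is immediate if $v\notin\mathbf A'$. Otherwise $u\in\mathbf A'$, and the only possible change is that $u$ enters the set $\mathrm{fam}_{\mathbf A'}(v)$.

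Let $\mathbf A_0\subseteq\mathbf A'$ be the smallest $G$-ancestral set containing $u,v$. The node $v$ has no child in $\mathbf A_0$, since $v\not\Rightarrow u$. The nodes $u,v$ are inseparable, being adjacent in $G'$. By (F1),
$$u\in\mathrm{fam}_{\mathbf A_0}(v)\subseteq\mathrm{fam}_{\mathbf A'}(v)$$
already in $G$. So the augmented graphs agree, and the separation holds in $G^+$. ∎

### Theorem 3

Let $\mathbf U$ be the set of variables that are ever unobserved. Say that a model *excludes* an edge $u\to v$, with $u,v\notin\mathbf U$, if no DAG containing the edge fits that model. Call such an edge *available* if no member of the family excludes it.

A *candidate* is a DAG specified by a total order $\pi$ of $\mathbf V$ and a set $J$ of $\pi$-forward edges that meet $\mathbf U$. Its edges are $J$ and all available $\pi$-forward edges. There are at most $n!\,2^{hn}$ candidates.

Build a subfamily as follows. For each excluded edge, keep one model that excludes it. For each candidate that does not fit the family, keep one model that it does not fit. This subfamily has the stated size.

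Let $D$ fit the subfamily, and let $\pi$ be any topological order of $D$. Let $K$ be the candidate given by $\pi$ and the edges of $D$ that meet $\mathbf U$. All other edges of $D$ are available, so $D\subseteq K$.

Add the remaining edges of $K$ to $D$ one at a time. Each is $\pi$-forward, joins two always observed variables, and occurs in some DAG fitting any given member. By Lemma 4, $K$ fits the subfamily. By the choice of the subfamily, $K$ then fits the whole family.

If $X\Rightarrow Y$ in $D$, the same holds in $K$. If $X\not\Rightarrow Y$ in $D$, choose $\pi$ with $Y$ before $X$, so that $X\not\Rightarrow Y$ in $K$. Thus every counterexample to a statement for the subfamily gives a counterexample for the whole family. This proves the first bound.

For the second bound, keep a model of degree at most $d$. Any DAG that fits it uses only its at most $dn/2$ adjacencies, so there are at most $3^{dn/2}$ such DAGs. For each one that does not fit the family, keep one model that it does not fit. ∎

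### Corollary 2

Use a family from Theorem 2 with $N$ designated indispensable members. Give both laboratories all other members, and give each a subset of the designated ones. The union entails the relation iff the complements of the two subsets are disjoint. Deciding disjointness of subsets of an $N$-element set with error at most $1/3$ requires $\Omega(N)$ bits [18].

For the upper bound, the laboratories first exchange their unobserved variables and their excluded edges, using $O(n^2)$ bits. This fixes the candidates. One laboratory then sends a bit for each candidate, saying whether it fits that laboratory's family. By the proof of Theorem 3, the relation is entailed iff it holds in every candidate that fits both families. ∎
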